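# No-Regret Protection Adoption and Epidemic Waves in the Bi-Virus SIS Model with Mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a population that learns from experience reaches the stationary Nash equilibrium (SNE) of a bi-virus susceptible-infected-susceptible (SIS) protection game with mutation. Let strain H have the larger transmission rate ($\beta_H>\beta_L$) and reproduction number, and let $V>1$ be the ratio of its reproductive value to that of strain L. Suppose that mutation is bi-directional, and that the disease is supercritical without protection and subcritical under full protection. We prove that all behavior with bounded regret drives infection to its SNE level, at all sufficiently small protection costs, if and only if the infection losses satisfy $\rho_H/\rho_L\ge V$. Below $V$, small costs admit periodic outbreaks with negative regret. The replicator and Smith dynamics have a second exact threshold, $V\beta_L/\beta_H$. At or above it, every mixed SNE is locally stable at every learning rate. Below it, for small costs and fast learning, infection levels fail to converge from almost every initial state. Finally, for any number of strains on a strongly connected mutation graph, losses proportional to reproductive values guarantee convergence under bounded regret whenever the endemic prevalence is below an explicit bound.

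## 1 Introduction

Recurrent epidemic waves are often attributed to viral mutation or to the way people adopt and abandon protection. Maitra, Hota and Srivastava [11] combined both mechanisms in an SIS model with two strains, H and L. They showed that the epidemic has no closed orbits under fixed protection, and characterized the stationary Nash equilibrium (SNE) of the protection game. In their simulations the Smith dynamics converges to the SNE.

The losses $\rho_H,\rho_L$ attached to the two strains affect the SNE only through a weighted sum. This work asks what their ratio does: *how must a population weigh one strain against the other in order to learn the equilibrium?*

Existing results on learning in epidemics do not settle this question. With one SIS strain, the mixed equilibrium is locally stable under the replicator dynamics [18]. For two strains without mutation, [2] gives stability results under that dynamics, but coexistence there requires equal reproduction numbers. Global convergence in a single-strain SIRS model is obtained in [14] by designing dynamic payoffs. Oscillations are known to arise from a latent stage [9], social terms in the payoffs [6, 12], infection-age structure in mutation models [10], and immune escape [16]. The model of [11] has none of these features.

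Our approach builds on passivity in population games [5] and its connection with regret [1, 3]. In particular, [1] shows that finite-regret learning converges in strictly contractive games. If the epidemic is replaced by its steady state, the protection game is contractive for all losses, because infection decreases with protection [11, Lemma 4.2]. The thresholds found below are therefore invisible in the static game.

The answer depends on the ratio $V$ of the strains' reproductive values in the sense of Fisher [4]. Suppose that mutation is bi-directional, and that the disease is supercritical without protection and subcritical under full protection. This regime is set aside in [11, Remark 4.5]. Table 1 summarizes our findings for it at small protection costs.

**Table 1.** Outcomes in the above regime, for all sufficiently small protection costs.

| Loss ratio | Behavior with bounded regret | Replicator and Smith dynamics |
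|---|---|---|
| $\rho_H/\rho_L\ge V$ | Infection always converges to the SNE level | Convergence from all interior states, at every rate |
| $V\beta_L/\beta_H\le\rho_H/\rho_L<V$ | Periodic waves exist | SNE is locally stable at every rate |
| $\rho_H/\rho_L<V\beta_L/\beta_H$ | Periodic waves exist | At high rates, almost no solution converges |

Since $V>1$, two equally harmful strains already admit waves. The convergence results hold for any effectiveness of protection under an explicit bound on prevalence, and we show that such a bound is needed for general no-regret behavior.

Section 2 sets up the model. Section 3 treats arbitrary behavior with bounded regret, and Section 4 treats the replicator and Smith dynamics. Sections 5 and 6 cover uni-directional mutation and several strains. Section 7 evaluates the thresholds for the parameters of [11], and Section 8 lists open questions.

### 1.1 Notation and Background

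We write $[s]_\pm=\max(\pm s,0)$ and let $\mathbf 1$ be the all-ones vector. The mean of a periodic function over one period is $\langle\cdot\rangle$. Positive constants $c,C$ may change from line to line. We use three classical facts.

- *Perron–Frobenius.* The stability modulus of an irreducible Metzler matrix is a simple eigenvalue with positive left and right eigenvectors. It is strictly increasing in the entries, and no other eigenvalue has a nonnegative eigenvector.
- *Barbalat's lemma* [8]. A uniformly continuous function whose integral over $[0,\infty)$ converges tends to zero.
- *Hopf's theorem* [13]. In a smooth family of equilibria, suppose that a simple pair of nonreal eigenvalues crosses the imaginary axis with nonzero speed and no other eigenvalue lies on that axis. Then nonconstant periodic orbits bifurcate from the equilibrium.

## 2 SIS Mutation Model Coupled with Learning

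We use the model of [11]. The transmission and recovery rates are positive, with $\beta_H>\beta_L$ and $\beta_H/\gamma_H>\beta_L/\gamma_L$. Until Section 5, both mutation rates $q_{HL},q_{LH}$ are positive.

Let $x=(x_H,x_L)$ be the infected fractions and $S=1-x_H-x_L$. A fraction $z$ of the susceptible individuals adopts protection, which multiplies their infection rate by $\alpha\in(0,1)$. With $w=1-(1-\alpha)z$, the dynamics are

$$
\dot x=A(wS)\,x,\qquad A(u)=\begin{bmatrix}u\beta_H-\gamma_H-q_{HL}&q_{LH}\\ q_{HL}&u\beta_L-\gamma_L-q_{LH}\end{bmatrix}.\tag{1}
$$

A *trajectory* consists of a measurable $z:[0,\infty)\to[0,1]$ and a solution of (1) with $x_H(0),x_L(0),S(0)>0$. These quantities remain positive. Given a protection cost $C_P>0$ and losses $\rho_i>0$, the reward of protection minus that of remaining unprotected is

$$
\Delta R(x)=-C_P+(1-\alpha)\sum_i\rho_i\beta_ix_i .
$$

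There is a unique $u^\star>0$ at which the stability modulus of $A(u)$ vanishes. We assume throughout that $u^\star<1$, so the disease is supercritical without protection. It is subcritical under full protection exactly when $\alpha<u^\star$.

Let $p,v$ be positive vectors with $A(u^\star)p=0$, $v^\top A(u^\star)=0$ and $p_H+p_L=1$. The *reproductive value* $v_i$ measures the long-run contribution of one case of strain $i$ to future infections at equilibrium. Writing $\tilde u=wS-u^\star$, we have

$$
\frac{d}{dt}v^\top x=\tilde u\sum_i v_i\beta_ix_i .\tag{2}
$$

Let $-a_H,-a_L$ be the diagonal entries of $A(u^\star)$. The eigenvector equations give

$$
a_Hp_H=q_{LH}p_L,\qquad a_Lp_L=q_{HL}p_H,\qquad V:=\frac{v_H}{v_L}=\frac{a_L}{q_{LH}}=1+\frac{\gamma_L-u^\star\beta_L}{q_{LH}}.\tag{3}
$$

Adding the rows of $A(u^\star)p=0$ yields $u^\star=\sum_i\gamma_ip_i/\sum_i\beta_ip_i<\gamma_L/\beta_L$. Hence $V>1$.

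An SNE is a pair $(x^\star,z^\star)$ such that $x^\star\neq0$ is an equilibrium of (1) at $z^\star$ and

$$
(z^\star-z)\Delta R(x^\star)\ge0\quad\text{for all }z\in[0,1].\tag{4}
$$

This agrees with [11, Definition 4.1], since $u^\star<1$ and endemic equilibria are stable for fixed $z$ [11, Lemma 3.3]. The SNE is *mixed* if $0<z^\star<1$. Put $\bar\rho=\sum_i\rho_i\beta_ip_i$.

**Lemma 2.1.** *There is a unique SNE. It satisfies $x^\star=I^\star p$ and $w^\star S^\star=u^\star$, where $S^\star=1-I^\star$ and $I^\star$ is the point of $[1-u^\star/\alpha,\,1-u^\star]$ nearest to $C_P/((1-\alpha)\bar\rho)$.*

*Proof.* By Perron–Frobenius, the nonzero equilibria are $x=Ip$ with $I=1-u^\star/w>0$. At such a point $\Delta R=-C_P+(1-\alpha)\bar\rho I$. Since $I$ decreases with $z$, condition (4) is the variational inequality for the stated nearest point. ∎

In particular, if $\alpha<u^\star$, then for small costs the SNE is mixed and $I^\star$ is proportional to $C_P$.

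**Definition 2.2.** The *regret* of a trajectory is

$$
\mathrm{Reg}(T)=\max_{z'\in[0,1]}\int_0^T(z'-z(t))\,\Delta R(x(t))\,dt .
$$

The SNE is *learnable* if $x(t)\to x^\star$ along every trajectory with $\sup_T\mathrm{Reg}(T)<\infty$. A *no-regret wave* is a periodic trajectory with nonconstant $x$ and negative regret over one period.

Along a no-regret wave, $\mathrm{Reg}(T)\to-\infty$. Its existence therefore rules out learnability.

We measure infection relative to the SNE by

$$
y_i=\frac{x_i}{x_i^\star},\qquad Y=\sum_ip_iy_i,\qquad r=\sum_i\eta_iy_i,\qquad\text{where }\eta_i=\frac{\rho_i\beta_ip_i}{\bar\rho}.
$$

Thus $Y$ is the relative prevalence and $r$ is the relative risk. Direct substitution gives

$$
\tilde u=(1-\alpha)S^\star(z^\star-z)-wI^\star(Y-1)\tag{5}
$$

and $\Delta R(x)-\Delta R(x^\star)=(1-\alpha)\bar\rho I^\star(r-1)$. At a mixed SNE the latter reads $\Delta R(x)=C_P(r-1)$. In all cases, (4) implies

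$$
\int_0^T(z^\star-z)(r-1)\,dt\le\frac{\mathrm{Reg}(T)}{(1-\alpha)\bar\rho I^\star}.\tag{6}
$$

## 3 No-Regret Protection Adoption under Bi-directional Mutation

### 3.1 An Energy Identity

By (3), the dynamics (1) take the form

$$
\dot y_H=\tilde u\beta_Hy_H+a_H(y_L-y_H),\qquad \dot y_L=\tilde u\beta_Ly_L+a_L(y_H-y_L).
$$

Let $\delta=\beta_H-\beta_L$ and $\kappa=\beta_L/\delta$. Introduce coordinates $(\xi,\theta)$ by

$$
y_H=e^{\xi+(\kappa+1)\theta},\qquad y_L=e^{\xi+\kappa\theta}.
$$

The quantity $e^\xi=y_L^{\kappa+1}y_H^{-\kappa}$ is the one used in Volterra's competitive exclusion argument [19]. Its derivative does not involve $\tilde u$. Indeed,

$$
\dot\xi=f(\theta),\qquad\dot\theta=\delta\tilde u-\ell(\theta)f(\theta),\tag{7}
$$

where

$$
P(\theta)=(\kappa+1)a_Le^\theta+\kappa a_H,\qquad f(\theta)=(1-e^{-\theta})P(\theta),\qquad \ell(\theta)=\frac{a_Le^\theta+a_H}{P(\theta)}.
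$$

Note that $f(0)=0$, that $f'>0$, and that (7) does not depend on $C_P$. We also define

$$
h(\theta)=e^\theta+e^{-\theta}-2,\qquad D=\frac{q_{HL}q_{LH}}{a_L\beta_H+a_H\beta_L},\qquad\tau=\big(\sqrt{\eta_Hp_L}-\sqrt{\eta_Lp_H}\big)^2,
$$

$$
\chi=\kappa\eta_Ha_H-(\kappa+1)\eta_La_L=\frac{\beta_H\beta_Lp_L}{\delta\bar\rho}\,(\rho_Hq_{LH}-\rho_La_L).
$$

By (3), $\chi\ge0$ if and only if $\rho_H/\rho_L\ge V$.

The next identity yields both directions of the main theorem. To cover the Smith dynamics as well, we state it for $\Phi(s)=k_+[s-1]_+-k_-[s-1]_-$ with arbitrary $k_\pm>0$.

**Lemma 3.1.** *Regard $r$ as a function of $(\xi,\theta)$, and set*

$$
U=\frac1\delta\left[\int_0^\theta\Phi(r(\xi,s))\,ds+\ell(0)\int_0^\xi\Phi(e^s)\,ds\right],\qquad G(s)=\frac{e^{(\kappa+1)s}\ell(s)}{P(s)}>0 .
$$

*Along every solution of (7) with bounded measurable input $\tilde u$, for almost all $t$,*

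$$
\dot U=\tilde u\,\Phi(r)-\frac{f(\theta)}{\delta}\int_0^\theta\Phi'(r(\xi,s))\left[\chi e^\xi G(s)-\ell'(s)\right]ds.\tag{8}
$$

*Moreover, $\ell'\le0$ and $f(\theta)(\ell(0)-\ell(\theta))/\delta=Dh(\theta)$.*

*Proof.* We have $\partial_\xi r=r$, $\partial_\theta r>0$ and $r(\xi,0)=e^\xi$. For each $\xi$, the kink of $\Phi$ is met at only one value of $s$, so $U$ is $C^1$. By (7),

$$
\begin{aligned}
\delta\dot U&=\Phi(r)(\delta\tilde u-\ell f)+f\left[\int_0^\theta r\,\Phi'(r)\,ds+\ell(0)\Phi(e^\xi)\right]\\
&=\delta\tilde u\,\Phi(r)-f\int_0^\theta\big[\partial_s(\ell\,\Phi(r))-r\,\Phi'(r)\big]ds .
\end{aligned}
$$

Since $\Phi(r)=\Phi'(r)(r-1)$, the last integrand equals $\Phi'(r)[\partial_s(\ell r)-r-\ell']$. Differentiation gives $\ell'=-a_Ha_Le^s/P^2$, and hence

$$
(\kappa+1)\ell+\ell'-1=\frac{\kappa a_H\ell}{P},\qquad \kappa\ell+\ell'-1=-\frac{(\kappa+1)a_Le^s\ell}{P}.
$$

Multiply these equations by $\eta_Hy_H$ and $\eta_Ly_L$, respectively, and add them. As $e^sy_L=y_H$, we obtain $\partial_s(\ell r)-r=\chi e^\xi G(s)$. This proves (8).

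Finally,

$$
\ell(0)-\ell(\theta)=\frac{a_Ha_L(e^\theta-1)}{P(0)P(\theta)}.
$$

The last claim follows from $a_Ha_L=q_{HL}q_{LH}$ and $\delta P(0)=a_L\beta_H+a_H\beta_L$. ∎

We next account for the depletion of susceptible individuals, which is the second term in (5). Let $\underline k=\min(k_+,k_-)$ and $\bar k=\max(k_+,k_-)$.

**Lemma 3.2.** *Suppose $\rho_H/\rho_L\ge V$ and $\bar k\tau I^\star<4\underline kD$. Then every trajectory satisfies*

$$
c\int_0^T|y-\mathbf 1|^2dt\le C+\int_0^T(z^\star-z)\Phi(r)\,dt\qquad\text{for all }T\ge0,
$$

*where $c,C>0$ depend only on the parameters and $x(0)$.*

*Proof.* Since $\chi\ge0$ and $f(\theta)$ has the sign of $\theta$, Lemma 3.1 gives $\dot U\le\tilde u\Phi(r)-\underline kDh(\theta)$.

Let $\Pi=(Y-1)(r-1)$. The identity $(Y-r)^2+4Yr\,\Pi=(Y+r-2Yr)^2$ shows that

$$
[\Pi]_-\le\frac{(Y-r)^2}{4Yr}.\tag{9}
$$

We have $r-Y=(\eta_Hp_L-\eta_Lp_H)(y_H-y_L)$ and $(y_H-y_L)^2=y_Hy_Lh(\theta)$. By the Cauchy–Schwarz inequality,

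$$
Yr\ge y_Hy_L\big(\sqrt{\eta_Hp_L}+\sqrt{\eta_Lp_H}\big)^2 .
$$

Therefore $[\Pi]_-\le\tau h(\theta)/4$. Using (5) and $\alpha\le w\le1$, we obtain

$$
\dot U\le(1-\alpha)S^\star(z^\star-z)\Phi(r)-\alpha\underline kI^\star[\Pi]_+-\Big(\underline kD-\frac{\bar k\tau I^\star}4\Big)h(\theta).\tag{10}
$$

Both $Y$ and $r$ are convex combinations of the $y_i$, and $(Y-1)^2+(r-1)^2=2\Pi+(Y-r)^2$. Consequently,

$$
|y-\mathbf 1|^2\le C\Big([\Pi]_++\max_{i,j}|y_i-y_j|^2\Big).\tag{11}
$$

As $y$ is bounded, the right side is at most $C([\Pi]_++h(\theta))$.

It remains to bound $U$ from below. Since $|\tilde u|\le1$ and $\ell f\to\pm\infty$ as $\theta\to\pm\infty$, equation (7) confines $\theta$ to a compact interval determined by $x(0)$. Thus $e^\xi=y_Le^{-\kappa\theta}$ is bounded, and so is the first integral in $U$. The second integral is nonnegative. Integrating (10) gives the claim. ∎

### 3.2 Characterization of Learnability

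Our main result is the following.

**Theorem 3.3.**

*(a) Suppose $\rho_H/\rho_L\ge V$ and $\tau I^\star<4D$. Then the SNE is learnable. More precisely, every trajectory satisfies*

$$
\int_0^T|x(t)-x^\star|^2dt\le C\big(1+[\mathrm{Reg}(T)]_+\big),\tag{12}
$$

*where $C$ depends only on the parameters and $x(0)$.*

*(b) Suppose $\rho_H/\rho_L<V$ and $\alpha<u^\star$. Then a no-regret wave exists for every sufficiently small $C_P$.*

*In particular, when $\alpha<u^\star$, the SNE is learnable at all sufficiently small costs if and only if $\rho_H/\rho_L\ge V$.*

*Proof.* **Case (a).** Lemma 3.2 with $k_\pm=1$, combined with (6), gives (12). If the regret is bounded above, Barbalat's lemma yields $x\to x^\star$, because $\dot x$ is bounded.

**Case (b).** Call a Lipschitz periodic pair $(\xi,\theta)$ a *loop* if $\dot\xi=f(\theta)$ and $\langle r\rangle=1$. A loop solves (7) with input $\tilde u=(\dot\theta+\ell f)/\delta$. Given a mixed SNE, set

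$$
x_i=I^\star p_iy_i,\qquad w=\frac{u^\star+\tilde u}{1-I^\star Y}.\tag{13}
$$

If $I^\star Y<1$ and $\alpha\le w\le1$, this is a periodic trajectory. Since $\langle r-1\rangle=0$, every fixed $z'$ satisfies

$$
\big\langle(z'-z)\Delta R\big\rangle=\frac{C_P}{1-\alpha}\big\langle w(r-1)\big\rangle.\tag{14}
$$

We construct a loop consisting of an outbreak followed by a quiet period. For $N\ge3$ and $|t|\le N$, let

$$
\psi(t)=-\psi_0\,\mathrm{sgn}(t)\min\{|t|,1,N-|t|\},\qquad\theta=f^{-1}(\psi),\qquad\xi(t)=-\log2+\int_{-N}^t\psi .
$$

For small $\psi_0>0$, both $\theta$ and $\dot\theta$ are $O(\psi_0)$, uniformly in $N$. Fix $\psi_0$ so that $u^\star+\tilde u$ stays in a compact subinterval of $(\alpha,1)$.

At $t=\pm N$ we have $\theta=0$ and $r=1/2$. On $[-2,-1]$ we have $\theta=f^{-1}(\psi_0)>0$ and $r\ge e^\xi\ge\frac12e^{\psi_0(N-3)}$. Hence $T_0:=2\int_{-N}^N(r-1)\,dt$ is positive for large $N$. Append an interval of length $T_0$ on which $\theta=0$ and $\xi=-\log2$, and extend periodically. The result is a loop.

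Let $H(\theta)=\delta^{-1}f(\theta)\int_0^\theta G(s)\,ds$, which is positive for $\theta\ne0$. Integrate (8) over one period with $k_\pm=1$. Since $\chi<0$,

$$
\oint\tilde u(r-1)\,dt=\int_{-N}^N\big[\chi e^\xi H(\theta)+Dh(\theta)\big]dt\le-ce^{\psi_0N}+CN,
$$

with $c,C$ independent of $N$. Fix $N$ so large that this is negative.

The loop does not depend on $C_P$. As $C_P\to0$, we have $I^\star\to0$, so $w\to u^\star+\tilde u$ uniformly. For all small costs, (13) is therefore a trajectory and (14) is negative. ∎

**Corollary 3.4.** *Suppose $\alpha<u^\star$ and $(1-u^\star)p_L\le4D$. Then the SNE is learnable at every cost $C_P>0$ if and only if $\rho_H/\rho_L\ge V$.*

*Proof.* If $\rho_H/\rho_L\ge V>1$, then $\eta_Hp_L>\eta_Lp_H$, so $\tau<p_L$. Since $I^\star\le1-u^\star$, Theorem 3.3(a) applies at every cost. The converse is Theorem 3.3(b). ∎

**Remark 3.5.** In the wave above, the strain mix is enriched in H while infection rises and in L while it falls. A population that gives H too little weight perceives less risk on the way up than on the way down. Relaxing protection during the rise and restoring it during the decline then beats every fixed action in hindsight.

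This behavior is produced by a rule with bounded regret against all payoff streams: follow the periodic schedule, and switch to the replicator dynamics of Section 4 if the regret ever exceeds its maximum along the wave.

Two strains are essential. With one strain, $Y=r=y$, and $(y-1-\log y)/\beta$ has derivative $\tilde u(r-1)$. Equations (5) and (6) then give learnability at every cost.

The prevalence bound in Theorem 3.3(a) cannot be dropped. It also has the correct order when mutation and selection are both weak.

**Proposition 3.6.** *Fix parameters with $\alpha<u^\star$ and $\rho_H/\rho_L\ge V$. For $\varepsilon\in(0,1]$, multiply both mutation rates by $\varepsilon$ and replace $\gamma_i$ by $(1-\varepsilon)u^\star\beta_i+\varepsilon\gamma_i$. There are constants $c_1,C_1,I_1>0$, independent of $\varepsilon$ and $C_P$, such that the SNE is learnable if $I^\star<c_1\varepsilon$, and a no-regret wave exists if $C_1\varepsilon\le I^\star\le I_1$.*

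*Proof.* See Appendix A. ∎

## 4 Replicator and Smith Dynamics under Bi-directional Mutation

We turn to two standard revision protocols [17], run at a rate $\lambda>0$:

$$
\text{replicator: }\ \dot z=\lambda z(1-z)\Delta R,\qquad\text{Smith: }\ \dot z=\lambda\big((1-z)[\Delta R]_+-z[\Delta R]_-\big).
$$

Initial states are interior, meaning that $x_H(0),x_L(0),S(0)>0$ and $0<z(0)<1$. The Smith dynamics does not have bounded regret in general [1], so it needs a separate argument.

**Theorem 4.1.** *Suppose $\rho_H/\rho_L\ge V$. For every $\lambda>0$ and every interior initial state, $(x,z)\to(x^\star,z^\star)$ in each of the following cases:*

*(a) the dynamics is the replicator dynamics and $\tau I^\star<4D$;*

*(b) the dynamics is the Smith dynamics and $\tau I^\star\max(z^\star,1-z^\star)<4D\min(z^\star,1-z^\star)$.*

*If $\alpha<u^\star$, both inequalities hold for all sufficiently small costs.*

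*Proof.* **Case (a).** We have $\frac d{dt}\log z=\lambda(1-z)\Delta R$ and $\frac d{dt}\log(1-z)=-\lambda z\Delta R$. This gives the classical bound $\lambda\,\mathrm{Reg}(T)\le-\log\min(z(0),1-z(0))$. By Theorem 3.3, $x\to x^\star$.

**Case (b).** The hypothesis forces the SNE to be mixed. With $k_+=1-z^\star$ and $k_-=z^\star$, the Smith dynamics reads

$$
\dot z=\lambda C_P\big(\Phi(r)-(z-z^\star)|r-1|\big).\tag{15}
$$

Multiplying by $z-z^\star$ and integrating gives $\int_0^T(z^\star-z)\Phi(r)\,dt\le1/(2\lambda C_P)$. Lemma 3.2 and Barbalat's lemma yield $x\to x^\star$.

In both cases $\dot x$ is uniformly continuous, so $\dot x\to0$. Then (2) gives $\tilde u\to0$, and (5) gives $z\to z^\star$. If $\alpha<u^\star$ and $C_P\to0$, then $I^\star\to0$ and $z^\star\to(1-u^\star)/(1-\alpha)\in(0,1)$, which proves the last claim. ∎

Local stability at all learning rates can be decided exactly for every mixed SNE. Let $\beta_p=\sum_ip_i\beta_i$ and $\beta_\eta=\sum_i\eta_i\beta_i$, and define

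$$
\nu=\frac{a_L\beta_H+a_H\beta_L}{\beta_\eta},\quad a=a_H+a_L+w^\star I^\star\beta_p,\quad b=\nu w^\star I^\star\beta_\eta,\quad K_0=(1-\alpha)S^\star\beta_\eta C_P,
$$

$$
\sigma=\nu-a=\frac{\delta(\eta_La_L-\eta_Ha_H)}{\beta_\eta}-u^\star\beta_p\frac{I^\star}{1-I^\star}.\tag{16}
$$

**Theorem 4.2.** *Suppose the SNE is mixed.*

*(a) If $\sigma\le0$, it is locally asymptotically stable under both dynamics for every $\lambda>0$.*

*(b) If $\sigma>0$, let*

$$
\lambda_c=\frac{ab}{\sigma K_0z^\star(1-z^\star)}.
$$

*Under the replicator dynamics, the SNE is locally asymptotically stable for $\lambda<\lambda_c$, and periodic orbits bifurcate from it at $\lambda_c$. For $\lambda>\lambda_c$ it is unstable, and $x(t)$ has no limit for almost every initial state.*

*(c) If $\sigma>0$ and $\lambda$ is sufficiently large, the SNE is unstable under the Smith dynamics, and $x(t)$ has no limit for almost every initial state.*

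*Proof.* See Appendix B. ∎

**Corollary 4.3.**

*(a) If $\rho_H/\rho_L\ge V\beta_L/\beta_H$, then $\sigma<0$ at every cost. If $\rho_H/\rho_L<V\beta_L/\beta_H$ and $\alpha<u^\star$, then $\sigma>0$ at all sufficiently small costs.*

*(b) If $\rho_H\ge\rho_L$ and $\sigma>0$, then $I^\star/(1-I^\star)<1-\beta_L/\beta_H$.*

*Proof.* By (3),

$$
\eta_La_L-\eta_Ha_H=\frac{p_Lq_{LH}}{\bar\rho}(V\rho_L\beta_L-\rho_H\beta_H).
$$

Together with (16), this gives (a).

For (b), we have $\eta_H/\eta_L\ge\beta_Hp_H/(\beta_Lp_L)>p_H/p_L$. Hence

$$
\eta_La_L-\eta_Ha_H\le\frac{\eta_L}{p_L}(p_La_L-p_Ha_H)=\frac{\eta_Lp_H}{p_L}(u^\star\beta_H-\gamma_H)<u^\star\eta_H\beta_L .
$$

Insert this in (16), and use $\beta_\eta\ge\eta_H\beta_H$ and $\beta_p\ge\beta_L$. ∎

**Remark 4.4.** The SNE characterization in [11] imposes its Assumption 3.5 at full protection. That assumption gives $\alpha\beta_L\ge\gamma_H+q_{HL}\ge u^\star\beta_H$, so $I^\star\ge1-\beta_L/\beta_H$. If also $\rho_H\ge\rho_L$, Corollary 4.3(b) shows that every mixed SNE is locally stable at every rate. For such losses, instability requires more effective protection than that assumption allows.

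## 5 The Case of Uni-directional Mutation

Let $q_{LH}=0$ and $0<q_{HL}<\beta_H\gamma_L/\beta_L-\gamma_H$. This is the uni-directional regime in which the strains can coexist [11, Section 5]. Now

$$
u^\star=\frac{\gamma_H+q_{HL}}{\beta_H},\qquad a_H=0<a_L,\qquad \frac{p_H}{p_L}=\frac{a_L}{q_{HL}},\qquad v=(1,0).
$$

Equilibria carrying only strain L are unstable, and the SNE is the coexistence state given by the formulas of Lemma 2.1. Strain L has zero reproductive value, so both thresholds are infinite.

**Corollary 5.1.** *In this regime, suppose $\alpha<u^\star<1$. For any losses $\rho_H,\rho_L>0$ and all sufficiently small costs, a no-regret wave exists, $\sigma>0$, and the conclusions of Theorem 4.2(b) and (c) hold.*

*Proof.* Since $a_H=0$, we have $\chi<0$, and the first term of (16) is positive. The computations for Lemma 3.1, Theorem 3.3(b) and Theorem 4.2 need only $a_H\ge0$, $a_L>0$ and $p>0$. The one step among them that uses irreducibility is Lemma B.1, whose proof also covers the present case. ∎

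## 6 Extension to Several Strains

Consider $n\ge2$ strains with arbitrary positive $\beta_i,\gamma_i$. Strain $i$ mutates to strain $j\ne i$ at rate $q_{ij}\ge0$, and the graph of positive rates is strongly connected. The dynamics are $\dot x=A(wS)x$, where $S=1-\sum_ix_i$ and

$$
A(u)_{ij}=q_{ji}\quad(i\ne j),\qquad A(u)_{ii}=u\beta_i-\gamma_i-\sum_{j\ne i}q_{ij}.
$$

The definitions of $u^\star,p,v$ and of the SNE, Lemma 2.1, and equations (2), (5), (6), (9) and (11) carry over unchanged. Normalize $\sum_ip_i=\sum_iv_i\beta_ip_i=1$, and put

$$
F=\min\{v_iq_{ji}p_j:q_{ji}>0\},\qquad M=\max_i\max\{v_i\beta_i,\,(v_i\beta_i)^{-1}\}.
$$

**Theorem 6.1.** *Suppose $u^\star<1$, the loss vector $\rho$ is proportional to $v$, and $(n-1)MI^\star<2F$. Then (12) holds and the SNE is learnable. The replicator dynamics converges to it from every interior state, at every rate.*

*Proof.* We use a Volterra function with Perron weights, as in [7, 15]:

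$$
U=\sum_iv_ip_i(y_i-1-\log y_i)\ge0 .
$$

Here $\eta_i=v_i\beta_ip_i$, and the dynamics are

$$
\dot y_i=\tilde u\beta_iy_i+\sum_{j\ne i}\frac{q_{ji}p_j}{p_i}(y_j-y_i).
$$

For $i\ne j$, let $F_{ij}=v_iq_{ji}p_j$ and $s_{ij}=\log(y_j/y_i)$. The two eigenvector equations give $\sum_jF_{ij}=\sum_jF_{ji}$. Hence $\sum F_{ij}(y_j-y_i)=\sum F_{ij}s_{ij}=0$, and

$$
\dot U=\tilde u(r-1)-\sum_{i\ne j}F_{ij}\big(e^{s_{ij}}-1-s_{ij}\big).
$$

Let $d=\max_{i\ne j}s_{ij}$. Take a mutation path of at most $n-1$ edges from a strain with the largest $y_i$ to one with the smallest. Over its edges $j\to i$, the numbers $s_{ij}$ sum to $d$. Since $e^s-1-s\ge[s]_+^2/2$, the sum in the last display is at least $Fd^2/(2(n-1))$.

Next, $s:=|\log(r/Y)|\le\min(d,\log M)$. By (9),

$$
[\Pi]_-\le\sinh^2(s/2)\le s^2e^s/4\le Md^2/4 .
$$

With (5), this gives

$$
\dot U\le(1-\alpha)S^\star(z^\star-z)(r-1)-\alpha I^\star[\Pi]_+-\Big(\frac F{2(n-1)}-\frac{MI^\star}4\Big)d^2 .
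$$

As $y$ is bounded, $|y_i-y_j|\le Cd$. Integrating and using (6) and (11) yields (12). The convergence statements follow as in Theorems 3.3(a) and 4.1(a). ∎

**Remark 6.2.** Replacing any loss vector by $\bar\rho\,v$ leaves the SNE unchanged. Under the prevalence bound, an authority that controls the strain weights in the risk index to which people respond can therefore make the SNE learnable without moving it.

## 7 Numerical Illustration

We evaluate the formulas for the parameters of [11]: $\beta_H=0.65$, $\beta_L=0.5$, $\gamma_H=0.1$, $\gamma_L=0.2$ and $q_{LH}=0.1$. Values are rounded.

| $q_{HL}$ | $u^\star$ | $V$ | $V\beta_L/\beta_H$ | $4D/\tau$ when $\rho_H/\rho_L=V$ |
|---|---|---|---|---|
| 0.05 | 0.193 | 2.04 | 1.57 | 5.2 |
| 0.10 | 0.226 | 1.87 | 1.44 | 7.3 |
| 0.18 | 0.265 | 1.67 | 1.29 | 12.3 |

The loss ratio used in [11] is $100/70\approx1.43$, which is below $V$ in every row. If protection is strengthened from the value $\alpha=0.65$ used there to $\alpha=0.1$, all three rows admit no-regret waves at small costs.

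In the first two rows, fast replicator and Smith learning also fail at small costs. In the first row this happens when the equilibrium prevalence is below about $0.41\%$. For the uni-directional example of [11] with $q_{HL}=0.13$, the corresponding bound is about $2.6\%$.

The last column exceeds one in every row. Raising the loss ratio to $V$ therefore makes the SNE learnable for every cost and every $\alpha$. The third row also satisfies $(1-u^\star)p_L\approx0.38<0.44\approx4D$, so Corollary 3.4 applies to it whenever $\alpha<u^\star$.

## 8 Conclusion

Mutation and self-interested protection can together sustain waves in an SIS epidemic. When protection is cheap and strong enough to make the disease subcritical, the bi-virus SNE is learnable exactly when the loss ratio reaches the ratio of reproductive values. The threshold for local stability at all rates under the replicator and Smith dynamics is lower by the factor $\beta_L/\beta_H$.

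Three questions remain open. Between the two thresholds, we have proved only local stability for these two dynamics. Above $V$, we have not found the exact set of learnable costs in general. For three or more strains, Theorem 6.1 gives a sufficient choice of losses but does not describe all such choices.

## Appendix A: Proof of Proposition 3.6

The modification multiplies $A(u^\star)$ and $D$ by $\varepsilon$, and leaves $u^\star,p,v,\eta,\tau$ unchanged. The first claim follows from Theorem 3.3(a) with $c_1=4D/\tau$. Here $\tau>0$ because $\eta_H>p_H$.

For the second claim, we construct a loop for $\varepsilon=1$ with $\langle Y(r-1)\rangle<0$. The curve $Yr=1$ is a graph $\xi=\xi_0(\theta)$ with $\xi_0'<0$. Traverse it from $\theta=2$ to $\theta=1$ with $\dot\theta=f(\theta)/\xi_0'(\theta)$, so that $\dot\xi=f(\theta)$. On this arc $Y=1/r$, and $r^2=r/Y$ is nonconstant because $\eta\ne p$. By Jensen's inequality, the time covariance of $Y$ and $r$ on the arc is strictly negative.

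Close the arc in a time $t_0\le1$ by moving $\theta$ linearly from $1$ to $-m$ and then to $2$, each in time $t_0/2$, with $\dot\xi=f(\theta)$. The change in $\xi$ is positive for $m=0$ and tends to $-\infty$ as $m\to\infty$. Choose $m$ so that it equals $\xi_0(2)-\xi_0(1)$.

On the closing arc, $\theta\le2$ and $\xi\le\xi_0(1)+f(2)$, so $Y$ and $r$ are bounded uniformly in $t_0$. For small $t_0$, the covariance over the whole period is therefore still negative. Adding a constant to $\xi$ rescales $Y$ and $r$ and arranges $\langle r\rangle=1$. This gives the required loop.

Run at speed $\varepsilon$, it is a loop for the modified parameters, with input $\varepsilon\tilde u(\varepsilon t)$. For small $I^\star$, equation (13) gives

$$
w=u^\star+u^\star I^\star Y+O(\varepsilon+I^{\star2}),\qquad\langle w(r-1)\rangle=u^\star I^\star\langle Y(r-1)\rangle+O(\varepsilon+I^{\star2}).
$$

Take $C_1$ large and $I_1$ small. If $C_1\varepsilon\le I^\star\le I_1$, then the SNE is mixed, $\alpha<w<1$, and (14) is negative. ∎

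## Appendix B: Proof of Theorem 4.2

We first show that the SNE is the only possible limit.

**Lemma B.1.** *Suppose the SNE is mixed. Under either dynamics, if $x(t)$ converges from an interior initial state, then $(x,z)\to(x^\star,z^\star)$.*

*Proof.* Let $x\to x^\infty$. By Barbalat's lemma, $\dot x\to0$. If $x^\infty=0$, then $\Delta R\to-C_P$, so $z\to0$ and $wS\to1>u^\star$. By (2), $v^\top x$ would grow exponentially, which is impossible.

Thus $x^\infty\ne0$. Adding the equations in (1) shows that $wS$ has a limit $u^\infty$, and then $A(u^\infty)x^\infty=0$. By Perron–Frobenius, $u^\infty=u^\star$ and $x^\infty=I^\infty p$ for some $I^\infty>0$. In the setting of Section 5, the only other possibility is $u^\infty=\gamma_L/\beta_L>u^\star$, which (2) again excludes.

If $I^\infty>I^\star$, then $\Delta R(x^\infty)>0$. Hence $w\to\alpha$ and $I^\infty=1-u^\star/\alpha<I^\star$, a contradiction. The case $I^\infty<I^\star$ is symmetric. Therefore $x^\infty=x^\star$ and $w\to w^\star$. ∎

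We next compute the first-order approximation at the SNE. Let $\zeta=\beta_\eta\theta/\delta$, $\tilde r=\xi+\zeta$ and $\tilde z=z-z^\star$. Up to quadratic terms, $r-1=\tilde r$ and $Y-1=\xi+\beta_p\zeta/\beta_\eta$. To the same order, (5), (7) and the learning dynamics give

$$
\dot\xi=\nu\zeta,\qquad\dot\zeta=-a\zeta-\frac b\nu\xi-\frac{K_0}{C_P}\tilde z,\qquad\dot{\tilde z}=\lambda C_P\big(k_+[\tilde r]_+-k_-[\tilde r]_-\big).
$$

Here $k_\pm=z^\star(1-z^\star)$ for the replicator dynamics. By (15), $(k_+,k_-)=(1-z^\star,z^\star)$ for the Smith dynamics.

Put $K(s)=K_0(k_+[s]_+-k_-[s]_-)$ and $g=\sigma\zeta-(b/\nu)\xi-(K_0/C_P)\tilde z$. In the linear coordinates $(\tilde r,g,\zeta)$, the approximation is

$$
\dot{\tilde r}=g,\qquad\dot g=\sigma(g-\nu\zeta)-b\zeta-\lambda K(\tilde r),\qquad\dot\zeta=g-\nu\zeta.\tag{17}
$$

This vector field is Lipschitz and positively homogeneous, and the true field differs from it by terms of quadratic order. Since (17) is only piecewise linear for the Smith dynamics, we use functions of Lur'e type [8].

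**Case (a): $\sigma\le0$.** The function

$$
E=g^2+\lambda\tilde rK(\tilde r)+(b-\sigma\nu)\zeta^2
$$

is $C^1$, positive definite and radially unbounded. Along (17),

$$
\dot E=2\sigma(g-\nu\zeta)^2-2b\nu\zeta^2\le0 .
$$

If $\zeta\equiv0$, then $g\equiv0$ and hence $\tilde r\equiv0$. By LaSalle's principle, (17) is globally asymptotically stable.

By homogeneity, there is a time $T$ at which its flow multiplies the norm of every state by at most $1/4$. By Gronwall's inequality, the true time-$T$ map multiplies the norm of every sufficiently small state by at most $1/2$. This proves (a).

**Case (b): $\sigma>0$, replicator dynamics.** With $k=\lambda K_0z^\star(1-z^\star)$, the characteristic polynomial of (17) is

$$
s^3+as^2+(b+k)s+k\nu .
$$

By the Routh–Hurwitz criterion, it is stable exactly when $k\sigma<ab$, that is, when $\lambda<\lambda_c$. At $\lambda_c$ its roots are $-a$ and $\pm i\omega$, where $\omega^2=b+k$. Implicit differentiation at $s=i\omega$ gives

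$$
\mathrm{Re}\,\frac{ds}{dk}=\frac{\sigma}{2(a^2+\omega^2)}>0,
$$

so Hopf's theorem applies.

For $\lambda>\lambda_c$, two roots have positive real part and one is negative. The SNE is unstable, and its stable manifold is one-dimensional and hence null. Lemma B.1 completes this case.

**Case (c): $\sigma>0$, Smith dynamics.** Let $\hat r=\sqrt\lambda\,\tilde r$, $X=(\hat r,g,\xi)$ and $b_1=b+\sigma\nu$. Then (17) becomes

$$
\dot{\hat r}=\sqrt\lambda\,g,\qquad\dot g=\sigma g+b_1\xi-\sqrt\lambda\,K(\hat r)-\frac{b_1\hat r}{\sqrt\lambda},\qquad\dot\xi=-\nu\xi+\frac{\nu\hat r}{\sqrt\lambda}.
$$

Set $N=2b_1^2/(\sigma\nu)$ and

$$
E=g^2+\hat rK(\hat r)-\frac{\sigma}{\sqrt\lambda}\hat rg-N\xi^2 .
$$

Along (17),

$$
\dot E=\sigma g^2+\sigma\hat rK(\hat r)+2b_1\xi g+2N\nu\xi^2+O(\lambda^{-1/2}|X|^2).
$$

Since $N\nu\sigma>b_1^2$, for all large $\lambda$ there is $c>0$ such that

$$
\dot E\ge c|X|^2\qquad\text{and}\qquad\dot E+\nu E\ge c|X|^2.\tag{18}
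$$

Fix such a $\lambda$. The nonlinear terms change $\dot E$ by $O(|X|^3)$. After decreasing $c$, the inequalities (18) therefore hold for the true system on a small closed ball $\mathcal B$ around the SNE. By (7) and (15), the divergence of the true field is $-a+O(|X|)$ almost everywhere. As $a<\nu$, we may assume that it is at least $-\nu$ on a neighborhood of $\mathcal B$.

Let $W$ be the compact set of states whose forward orbits remain in $\mathcal B$. On such an orbit $E$ is bounded, so the first inequality in (18) gives $\int_0^\infty|X|^2dt<\infty$. Hence $X\to0$ and $E$ increases to zero. In particular, $E\le0$ along the orbit.

The second inequality in (18) now gives

$$
c\int_0^\infty e^{\nu t}|X(t)|^2dt\le|E(X(0))| .
$$

Since $|\dot X|\le C|X|$ on $\mathcal B$, it follows that $|X(t)|\le Ce^{-\nu t/2}$, uniformly on $W$.

The image of $W$ at time $t$ thus has volume at most $Ce^{-3\nu t/2}$. By Liouville's formula, which holds for Lipschitz fields, this volume is at least $e^{-\nu t}\mathrm{vol}(W)$. Letting $t\to\infty$ shows that $W$ is null. In particular, the SNE is unstable.

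Every solution converging to the SNE lies in $W$ at some integer time. The flow maps are locally bi-Lipschitz, so the initial states of these solutions form a null set. Lemma B.1 gives the remaining claim. ∎
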